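# Q-Learning and Market Making with Many Dealers: Price Cycles and a Cubic Law for the Markup

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the long-run ask in a Glosten–Milgrom market whose dealers use basic Q-learning and never stop experimenting. The asset value is bounded and has no atoms. We let the number of dealers and then the number of prices grow, and then send the learning rate $\lambda$ and the market-wide experimentation rate $\eta$ to zero. The ask becomes competitive if and only if $\lambda\log(1/\eta)\to0$. In that case the markup obeys a cubic law: for $z\ge1$, it exceeds $z\ell$ on a fraction $z^{-3}$ of days, where $\ell$ is an explicit multiple of $\sqrt{\lambda\log(1/(\eta\sqrt\lambda))}$. The rescaled markup follows an explicit stochastic Edgeworth cycle, which does not depend on the market's primitives.

## 1 Introduction

Can competition among many learning algorithms deliver competitive prices, and what do prices look like along the way? Guarino, Jehiel and Symons-Hicks (2026) prove that Algorithmic Market Makers (AMMs) using basic Q-learning, with a constant learning rate and no experimentation, end up quoting only prices at which they cannot lose. With persistent experimentation, their simulations produce dispersed prices between the loss-free and competitive levels. Their theory does not cover this case, in which abandoned prices are continually rediscovered and each rediscovery changes what the other algorithms learn.

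We solve this case for a market with many AMMs, a fine price grid, slow learning and rare experimentation. The algorithm is theirs. We allow a general bounded distribution of asset values, but require it to have no atoms. Their two-valued market is therefore covered after an arbitrarily small perturbation.

Our first finding is that the ask approaches the competitive level exactly when $\lambda\log(1/\eta)\to0$. Counterfactual updating is not needed for this.

Our main finding describes the markup that remains. It has a floor $\ell$, which we compute with its exact constant. Above the floor, its long-run distribution is Pareto with exponent three. The ask never settles: AMMs undercut one another until one goes below the floor, and the ask then jumps up. The jump occurs because a quote below the floor, although profitable on average, is soon abandoned after a run of losses. Before that happens, it keeps the other AMMs from trading for long enough that they forget their own quotes were profitable.

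Our work is related to several literatures. The tendency of adaptive learners to abandon risky actions is studied, for a single agent, by Sarin and Vahid (1999), Denrell and March (2001) and Haupt and Narayanan (2024). The last of these also represents an estimate as a random walk that slows down when negative. Colliard et al. (2025) find by simulation that noisy profits and limited experimentation raise AMMs' markups. Our formula for $\ell$ quantifies both effects.

Banchio and Mantegazza (2023) and Xu and Zhao (2024) analyze how memoryless Q-learners sustain or lose cooperation, and the latter describe paths resembling Edgeworth cycles. Such cycles are equilibrium outcomes in Maskin and Tirole (1988), and appear in the Q-learning simulations of Klein (2021) and Carissimo et al. (2025). Onger and Foscari (2026) obtain near-competitive prices for market makers with no internal regret, a property we do not assume. To our knowledge, no earlier work derives the limiting distribution or dynamics of the markup set by competing Q-learners with noisy profits.

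Sections 2 and 3 describe the market and the algorithms. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 The Model

### 2.1 The Asset and the Traders

We study the ask side of a market in the style of Glosten and Milgrom (1985). The bid side is symmetric. Each day, the asset value $V$ and a trader's reservation price $U\in[-\infty,\infty]$ are drawn from a fixed joint distribution, independently of other days. The trader buys one unit if $U$ is at least the best ask. An informed trader has $U=V$, and a price-inelastic noise trader has $U=\pm\infty$.

The profit from facing the trader at ask $a$, and its mean, are
$$X(a)=(a-V)\mathbf 1_{\{U\ge a\}},\qquad m(a)=E[X(a)].$$
Asks lie in an interval $[\underline\alpha,\overline\alpha]$ of length $\Delta$.

### 2.2 Competitive Pricing

We maintain the following assumption throughout.

**Assumption 1.** *$V$ is bounded and has no atoms, and its largest possible value $v_H$ is at most $\overline\alpha$. $U$ has no finite atoms. There is $a^C\in(\underline\alpha,\overline\alpha)$ such that $m<0$ on $[\underline\alpha,a^C)$, $m(a^C)=0$, and $\beta=m'(a^C)$ exists and is positive.*

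The price $a^C$ is the competitive ask, and $x=a-a^C$ is the *markup* of ask $a$. The assumption implies that $m$ is continuous and that $\sigma^2=E[X(a^C)^2]>0$. Both calibrations in Guarino et al. (2026), elastic and inelastic, satisfy it once small, bounded, mean-zero, continuously distributed noise is added to $V$.

## 3 Algorithmic Market Making

There are $N$ AMMs and $J$ evenly spaced asks, including $\underline\alpha$ and $\overline\alpha$. AMM$_i$ holds a Q-value $q_i^d(a)$ for each ask. Its *greedy ask* maximizes this value, with ties broken by a fixed rule.

Each day, each AMM independently experiments with probability $\varepsilon$, in which case it quotes a uniformly random ask. Otherwise it quotes its greedy ask. We write $\eta=N\varepsilon$.

The market ask $a^d$ is the lowest quote. One of the AMMs quoting it, chosen uniformly, faces the trader, and we say that this AMM *serves*. Its profit $\pi_i^d$ is $X(a^d)$, and the others earn zero. Each AMM updates only the ask that it quoted:
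$$q_i^{d+1}(a)=(1-\lambda)q_i^d(a)+\lambda\pi_i^d .$$

Let $B$ bound $|a-V|$. Initial Q-values are arbitrary in $[-B,B]$, except that each AMM has a non-negative value at some ask $a\ge v_H$, as in Guarino et al. (2026).

For daily quantities $Y^d$, write
$$\langle Y\rangle=\limsup_{D\to\infty}\frac1D\sum_{d\le D}E[Y^d].$$
When $Y^d$ counts events, we call $\langle Y\rangle$ their *rate*.

## 4 Results

### 4.1 The Cubic Pricing Result

Define
$$\Lambda=\log\frac1{\eta\sqrt\lambda},\qquad \ell=\frac\sigma\beta\sqrt{\lambda\Lambda},\qquad r=\frac{2\beta^2}{3\sigma^2\Delta}\,\eta\ell^3,\qquad Z^d=\frac{a^d-a^C}{\ell}.$$

To describe the limit, take a Poisson process of points $(t,y)\in\mathbb R\times(0,\infty)$ with intensity $3y^2\,dt\,dy$. At time $t$, find the most recent point with $y<1$. Let $Z(t)$ be the smallest $y$ among the points that have arrived since.

**Proposition 1.** *Consider any sequence with $\lambda\to0$, $\eta\to0$ and $\lambda\log(1/\eta)\to0$. For all $s_1,\dots,s_k\ge0$ and every bounded continuous $F$,*
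$$\limsup_{J\to\infty}\limsup_{N\to\infty}\limsup_{D\to\infty}\Big|\frac1D\sum_{d\le D}E\,F\big(Z^{d+\lfloor s_1/r\rfloor},\dots,Z^{d+\lfloor s_k/r\rfloor}\big)-E\,F\big(Z(s_1),\dots,Z(s_k)\big)\Big|\to0 .$$
*In the same order of limits, for every $z\ge1$,*
$$\frac1D\sum_{d\le D}\Pr\big(a^d>a^C+z\ell\big)\to z^{-3}.$$

The intuition has two parts. First, consider an abandoned ask with small markup $x>0$. Experiments push its Q-value back to zero at a speed proportional to $x$. Once positive, the value escapes from zero with probability proportional to $x$. Lasting entry at markup $x$ therefore has intensity proportional to $x^2$, and lasting entry below $x$ has intensity proportional to $x^3$.

Second, an AMM that is not undercut keeps its ask for roughly $\lambda^{-1}\exp\{\beta^2x^2/(\sigma^2\lambda)\}$ days. At $x=\ell$ this matches, to leading exponential order, the time $1/r$ between entries. Entrants above $\ell$ stay until they are undercut. Entrants below $\ell$ leave first, having erased their rivals' Q-values. The markup thus exceeds $z\ell$ when the latest entry below $z\ell$ was also below $\ell$, which has probability $z^{-3}$.

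### 4.2 When Competition Fails

The condition on $\lambda\log(1/\eta)$ cannot be dropped.

**Proposition 2.** *Consider a sequence with $\lambda\to0$, along which $N$ and $J$ vary arbitrarily.*

*(i) If $\liminf\lambda\log(1/\eta)>0$, there is $x>0$ such that the rate of days with $a^d\le a^C+x$ tends to zero.*

*(ii) If $\lambda\log(1/\eta)\to\infty$, the rate of days with $a^d\le y$ tends to zero for every $y$ with $\Pr(X(y)<0)>0$.*

Together, the propositions show that, in the many-dealer limit with $\lambda,\eta\to0$, the long-run distribution of the ask concentrates at $a^C$ if and only if $\lambda\log(1/\eta)\to0$.

## 5 Proofs

### 5.1 Spells and Their Duration

Call $w=q_i(a)/\lambda$ a *score*, so that $|w|\le B/\lambda$. When AMM$_i$ quotes $a$, the score first shrinks to $(1-\lambda)w$. The profit $X(a)$ is then added if the AMM serves. A non-negative score at an ask $a\ge v_H$ stays non-negative. Hence greedy asks have non-negative scores, and negative scores change only through experiments.

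A *spell* is a maximal period during which a given score is non-negative. Apart from the finitely many present on day 1, spells are born in experiments that serve, so at most one is born per day. A spell starts from some $w_0\in[0,B]$ and ends with a score in $[-B,0)$.

Give each spell a *tape*: an independent sequence of draws of $(V,U)$, used in order on the days on which it serves. This does not change the law of the quotes. Let $S_n$ be the sum of the first $n$ profits on the tape, and let $\tau$ be the spell's total number of serving days. Shrinking lowers a non-negative score, so after $n$ serving days
$$w\le w_0+S_n. \tag{1}$$
Unless stated otherwise, we condition on the observed history, given which the unused part of each tape is fresh.

If $\Pr(X(y)<0)>0$, there are $b_0,p_0>0$ such that
$$\Pr(X(a)\le-2b_0)\ge p_0\quad\text{for all }a\le y, \tag{2}$$
because $X(a)\le X(y)$ whenever $X(y)<0$. In particular, (2) holds for some $y>a^C$.

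**Lemma 1.** *(i) If $\Pr(X(y)<0)>0$, spells at asks $a\le y$ satisfy $E[\tau^2]\le e^{C/\lambda}$, where $C$ depends on $y$.*

*(ii) Suppose $\lambda\to0$, $\bar x\downarrow0$ and $\bar x^2/\lambda\to\infty$. Spells with markup at most $\bar x$ satisfy $\Pr(\tau>t)\le3e^{-t/t^*}$, where*
$$t^*=\lambda^{-1}\log(1/\lambda)\,\exp\{(1+o(1))\beta^2\bar x^2/(\sigma^2\lambda)\}.$$

*Proof.* (i) By (2), any block of $\lceil B/(\lambda b_0)\rceil$ serving days ends the spell with probability at least $p_0^{\lceil B/(\lambda b_0)\rceil}$.

(ii) Take blocks of $n=\lceil2\lambda^{-1}\log(1/\lambda)\rceil$ serving days, so that $(1-\lambda)^nB/\lambda\le1$. A block with profits $X_1,\dots,X_n$ ends the spell if
$$\Sigma=\sum_{j\le n}(1-\lambda)^{n-j}\big(X_j-m(a)\big)<-1-m(a)^+/\lambda .$$
For $a\le a^C$, this has probability at least $1/3$ for small $\lambda$, by the central limit theorem.

For $a^C\le a\le a^C+\bar x$, a Taylor expansion gives $(\lambda/\bar x^2)\log E[e^{s\bar x\Sigma}]\to s^2\sigma^2/4$ for all $s$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), a finite differentiable limit yields a large deviation principle whose rate function is its Legendre transform. Here the principle holds for $\lambda\Sigma/\bar x$, with speed $\bar x^2/\lambda$ and rate function $y^2/\sigma^2$. Since $m(a)\le(1+o(1))\beta\bar x$, each block ends the spell with probability at least $\exp\{-(1+o(1))\beta^2\bar x^2/(\sigma^2\lambda)\}$. Q.E.D.

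*Proof of Proposition 2.* On a day with $a^d\le y$, either an experimenter serves or a spell at an ask $a\le y$ serves. The rate of such days is therefore at most $\eta(1+\sup E[\tau])$. Lemma 1(i) gives part (ii).

If part (i) failed, there would be a subsequence and $\bar x\downarrow0$, with $\bar x^2/\lambda\to\infty$, along which the rate for $y=a^C+\bar x$ exceeds $\sqrt\eta$. Lemma 1(ii) bounds that rate by $\eta e^{o(1/\lambda)}$, a contradiction. Q.E.D.

### 5.2 Many Market Makers

From now on we assume the hypotheses of Proposition 1. Fix $z>1$ and a small $\delta>0$. We consider only spells at asks up to $\bar a=a^C+z\ell$. Constants $C,c$ may depend on the market and on $z$, and subscripts show further dependence. We have
$$\ell\to0,\qquad \lambda/\ell^2\to0,\qquad \log(1/\lambda)\le2\Lambda,\qquad r/\lambda\asymp\Lambda^{3/2}e^{-\Lambda}.$$

A quantity is *negligible* if, for fixed $\lambda$ and $\eta$, it vanishes as $N\to\infty$ and then $J\to\infty$. All asymptotic bounds below are understood after these two limits, so negligible terms can be dropped.

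Let $\hat a^d$ be the lowest greedy ask. It is known at the start of the day and equals $a^d$ unless someone experiments. An ask is *free* if it is below $\hat a^d$.

A spell is *regular* as long as it was born at a free ask and its AMM has quoted that ask greedily every day since. Otherwise it is *stray*, as are the spells present on day 1. Thus:

(R) When a regular spell is born, all older regular spells have strictly higher asks.

A day is *disturbed* if an experiment serves at an ask that is not free, a regular spell turns stray, or a stray spell serves.

**Lemma 2.** *The rate of disturbed days is negligible.*

*Proof.* An experiment can serve at an ask that is not free only if it hits $\hat a^d$, or if all AMMs with greedy ask $\hat a^d$ experiment. This has rate at most $\eta/J+\varepsilon$.

Next, consider regular spells that turn stray. Fix $L$ and $b>0$. By (R), each ask carries at most one regular spell at a time. Spells that stay regular for $L$ days therefore have rate at most $J/L$.

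Experiments by AMMs that served or experimented in the previous $\sqrt N$ days have rate $O(N^{-1/2})$. Any other AMM has had its highest Q-value multiplied by $1-\lambda$ on each of those days. All its Q-values are then at most $B(1-\lambda)^{\lfloor\sqrt N/J\rfloor}$.

Let $\omega(b)$ be the largest probability that $V$ gives to an interval of length $b$, so that $\omega(b)\to0$ as $b\to0$. Discard the spells whose score is taken into $[0,b)$ by a trade at birth or during the first $L$ days. Discard also those whose AMM experiments during these days. The discarded spells have rate at most $(L+1)\omega(b)+L\varepsilon$.

Each remaining spell keeps a score of at least $b(1-\lambda)^L$ until it ends or $L$ days pass. For large $N$, its ask remains greedy throughout. Letting $N\to\infty$, $b\to0$ and $L\to\infty$, in this order, shows that spells turn stray at a negligible rate.

Finally, Lemma 1(i) and the Cauchy–Schwarz inequality show that the serving days of stray spells have negligible rate. Q.E.D.

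### 5.3 Failed and Successful Entry

**Lemma 3.** *Fix an ask $a$ with markup $x$.*

*(i) If $x<0$, spells at $a$ serve at rate at most $4B^2\lambda\eta/(Jm(a)^2)$.*

*(ii) The sum of $\lambda|w|$ over experiments at $a$ made with a negative score $w$ has rate at most $(2m(a)^-+B\sqrt{2\lambda})\,\eta/J$.*

*(iii) If $|x|\le z\ell$, serving experiments at $a$ made with a score in $[-R,0)$ have rate at most $C_R\,\ell\eta/J$. In particular, spells at $a$ are born at rate at most $C\ell\eta/J$.*

*Proof.* Scores are bounded, so the increments of $\sum_if(w_i(a))$ average to zero for every continuous $f$. Experiments at $a$ have rate $\eta/J$. Write $m=m(a)$.

(i) Take $f(w)=e^{\gamma w}$ with $\gamma=|m|/(2B^2)$. Then $E[e^{\gamma X(a)}]\le1-m^2/(4B^2)$. Adding a profit lowers $f$ in expectation, and does so by at least $m^2/(4B^2)$ during a spell. Shrinking raises $f$ only when $w<0$, hence only in experiments, and then by at most $\lambda$. The bound follows.

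(ii) Take $f(w)=(w^-)^2$. An experiment with $w<0$ changes $f$ in expectation by at most $-\lambda w^2+2|w|m^-+B^2$. The end of a spell adds at most $B^2$. By Jensen's inequality, the average $A$ of $\lambda w^-$ per experiment satisfies $A^2\le2Am^-+2B^2\lambda$, which gives the bound.

(iii) Take $f$ convex, non-negative, 1-Lipschitz and zero on $[0,\infty)$, with $f''=1/(R+B)$ on $(-R-B,0)$. Adding a profit to a negative score changes $f$ in expectation by at least $-|m|$. For a score in $[-R,0)$, (2) improves this to $c_R-|m|$. Shrinking lowers $f$ by at most $\lambda w^-$, and the end of a spell raises it. The claim now follows from (ii). A birth requires a score of at least $-2B$. Q.E.D.

For $-\delta\ell\le x\le z\ell$, define a spell's *reference walk* from its tape. The steps are $X(a)$ if $x\ge\delta\ell$, and the larger steps $X(a)+\beta\ell-m(a)$ otherwise. The drift lies between $c\delta\ell$ and $C\ell$.

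Let $\theta>0$ solve $E[e^{-\theta\cdot\text{step}}]=1$. A Taylor expansion gives $\theta\sim2\cdot\text{drift}/\sigma^2$. Put $u(s)=1-e^{-\theta s}$.

Start the walk at $s\ge0$. Let $\tau_0$ be the first time it is negative, and $Y$ its value then. Let $h(s)=\Pr(\tau_0=\infty)$, with $h=0$ on negative numbers. Since $u$ of the walk is a martingale,
$$h(s)=u(s)+E[e^{\theta|Y|}-1;\ \tau_0<\infty],\qquad\text{so}\qquad u(s)\le h(s)\le u(s)+C\theta. \tag{3}$$
For $s\le B$, we also have
$$h(s)\le C\ell,\qquad E[\tau_0;\ \tau_0<\infty]\le C_\delta/\ell. \tag{4}$$
For the second bound, tilt each step by $e^{-\theta\cdot\text{step}}$. This asymptotically reverses the drift and increases the probability of every path that ends below zero. Wald's identity for the tilted walk gives the bound. These are standard ruin calculations (Asmussen, 2003).

A spell born at a free ask is a *success* if $x\ge-\delta\ell$ and its reference walk, started at $w_0$, is never negative. Otherwise it is a *failure*. A success is *fragile* if $x/\ell\in[\delta,1-\delta]$, *durable* if $x/\ell\in[1+\delta,z]$, and *borderline* otherwise.

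We will use the following observation about spells born at free asks with $x\ge-\delta\ell$. By (R), such a spell serves every day until someone experiments or a day is disturbed. Its profits converge in law to $X(a^C)$, whose random walk has mean zero and is unbounded below. Hence, by (1):

(S) Barring a disturbed day among the next $L$, the spell serves daily and ends within $L$ days, with a probability that tends to one as $\lambda,\eta\to0$ and then $L\to\infty$.

Finally, let $t_0=\lceil\lambda^{-1}\log(B/(\lambda b_0))\rceil=O(\Lambda/\lambda)$. A regular spell that does not serve for $t_0$ consecutive days has a score of at most $b_0$. If it then serves while still regular, we call that day a *restart*.

**Lemma 4.** *Fix $T\ge1$.*

*(i) Successes have rate at most $Cr$, and borderline successes at most $C\delta r$.*

*(ii) Failures serve at rate at most $C_\delta\,r/\ell^2=o(1)$.*

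*(iii) Days with $a^d\le a^C+(1-\delta)\ell$ have rate $o(1)$.*

*(iv) Days on which a spell with $x\ge-\delta\ell$ serves at, or within $T/r$ days after, one of its restarts have rate $o(1)$.*

*Proof.* By Lemma 3(iii), spells with $x\ge-\delta\ell$ are born at rate at most $C\eta\ell^2$. Those in the borderline bands are born at rate at most $C\delta\eta\ell^2$. With (4), this gives (i).

By (1) and (4), failures with $x\ge-\delta\ell$ serve at rate at most $C_\delta\eta\ell$. For $x<0$ we have $|m(a)|\ge c|x|$. By Lemma 3(i), spells with $x<-\delta\ell$ therefore serve at rate at most $C\eta\lambda/(\delta\ell)=o(\eta\ell)$. This gives (ii).

For (iii), only the serving days of successes remain to be counted. Apply Lemma 1(ii) with $\bar x=(1-\delta)\ell$, and put $t=e^{(1-\delta)\Lambda}/\lambda$. Then $t/t^*\ge e^{c_\delta\Lambda}$, and $\ell\ge e^{-\Lambda}$ eventually. It follows that
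$$E[\tau;\ \text{success}]\le C\ell t+E[\tau;\ \tau>t]\le C\ell t .$$
These days have rate at most $Crt=O(\Lambda^{3/2}e^{-\delta\Lambda})$.

For (iv), (S) shows that spells with at least one restart have rate $o(\eta\ell^2)$. By (2), each restart ends the spell with probability at least $p_0$, so restarts also have rate $o(\eta\ell^2)$. Apply (4) to the unused tape. Each restart accounts in expectation for at most $C\ell T/r+C_\delta/\ell$ of the days in question. The product of the two bounds is $o(1)$. Q.E.D.

### 5.4 The Intensity of Successful Entry

The chance of a success depends on the negative Q-values that the whole population has inherited from its past interaction. The next lemma shows that this chance is nevertheless almost constant over time, and identifies it.

Let $\mathcal A$ be the set of grid asks with $\delta\ell\le x\le z\ell$. Let $p^d(a)$ be the probability that a success is born at $a$ on day $d$, given the history and the entire tapes of earlier spells. Define
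$$p^*(a)=\frac{\eta}{J}\,\frac{2\beta^2x^2}{\sigma^2}.$$

**Lemma 5.** $\big\langle\sum_{a\in\mathcal A}\mathbf 1_{\{a\text{ free}\}}\,|p^d(a)-p^*(a)|\big\rangle=o(r)$.

*Proof.* For an array $g=g^d(a)$, put
$$[g]=\Big\langle\frac1{J\ell}\sum_{a\in\mathcal A}\mathbf 1_{\{a\text{ free}\}}\,g^d(a)\Big\rangle,\qquad\|g\|=[\,|g|\,].$$
Let $\nu(f)=N^{-1}\sum_if(w_i^d(a))$, where functions on $(-\infty,0)$ are extended by zero.

A *trial* is an experiment at a free ask. On a day when $a$ is free, each AMM makes a trial at $a$ with probability $\kappa=\eta/(NJ)$. The trial serves with a probability $\rho_a\ge1-\eta$ that depends on neither the day nor the AMM. By Lemma 3(iii),
$$\|\nu(\mathbf 1_{[-R,0)})\|\le C_R\,\ell. \tag{5}$$

*Step 1: Reduction.* Let $S^\circ$ be the random walk with steps $X(a^C)$. For $y<0$, let $\hat Y$ be the first negative term of $y+S_n^\circ$, $n\ge1$. Put
$$Pf(y)=E[f(\hat Y)],\qquad\varphi(y)=y-E[\hat Y]=E[y+S_1^\circ-\hat Y]\ge0 .$$
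Let $\mathcal C$ be the class of uniformly continuous functions on $(-\infty,0)$ with bounded support.

Consider a serving trial made with score $y<0$. Let $Y'$ be the resulting score if it is negative, and the final score of the resulting spell otherwise. Generate $\hat Y$ from the same draws of $(V,U)$.

Almost surely, no trade takes the walk exactly to zero, and no draw has $U=a^C$. The signs along the path up to $\hat Y$ are therefore unchanged by small perturbations of the negative starting point or of the ask, and by small shrinkage. Compactness of $[-R,0]$ gives three conclusions:

- $\varphi\in\mathcal C$, and $P$ maps $\mathcal C$ into itself.
- By (S), $Y'-\hat Y\to0$ in probability, uniformly over $y\in[-R,0)$, apart from trials of negligible rate.
- By (3), $E[h((1-\lambda)y+X(a))]=\theta\,(\varphi(y)+o(1))$ uniformly. Both this expectation and $\varphi(y)$ vanish for $y<-2B$.

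At a free ask, the last conclusion gives
$$p^d(a)=\rho_a\frac\eta J\,\theta\,\big(\nu(\varphi)+o(1)\,\nu(\mathbf 1_{[-2B,0)})\big).$$
Since $\theta m(a)\sim2\beta^2x^2/\sigma^2$, it suffices by (5) to prove
$$\|\nu(\varphi)-m\|=o(\ell). \tag{6}$$
We bound $\nu(\varphi)$ from above on average, and from below on almost all days.

*Step 2: The average.* The increments of $\sum_i\min(w_i(a),0)$ average to zero. A serving trial from $y<0$, together with any spell that it starts, contributes
$$Y'-y=\lambda|y|+X(a)-\big((1-\lambda)y+X(a)-Y'\big).$$
By Step 1, this has mean $\lambda|y|+m(a)-\varphi(y)+o(1)\mathbf 1_{\{y\ge-2B\}}$. An experiment from $y<0$ that does not serve contributes $\lambda|y|$. All other contributions are negligible.

By Lemma 3(ii), the terms $\lambda|y|$ average $O(\sqrt\lambda)=o(\ell)$ per experiment. Using (5), $0<m\le C\ell$ and $\rho_a\to1$, we obtain
$$[\nu(\varphi)-m]\le o(\ell). \tag{7}$$

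*Step 3: Local equilibrium.* Put $\Phi_n=\nu(P^n\varphi)$. We claim that, for each fixed $n$,
$$\|\Phi_{n+1}-\Phi_n\|=o(\ell). \tag{8}$$

Starting from a day on which $a$ is free, let $\nu_t$ denote $\nu$ after $\lfloor t/\kappa\rfloor$ further free days. This shift affects boundedly many terms of a time average, so it preserves $\|\cdot\|$. For the same reason, we may ignore starting days that are not followed by enough free days.

Let $f\in\mathcal C$ be Lipschitz. A spell at $a$ that stays regular ends before the next free day. Between consecutive free days, $N\nu(f)$ therefore changes by the sum of $f(\hat Y)-f(y)$ over trials with negative scores, plus an error. (For trials that do not serve, draw $\hat Y$ independently.) The error has three sources:

- Trials contribute $o(1)$ each in expectation, and only when $y$ lies in a fixed bounded interval.
- Shrinkage in other experiments contributes $O(\lambda)$ each.
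- Disturbed days contribute a negligible amount.

By (5), the absolute error has rate $o(\ell)\,\eta/J$ per ask, on average over $\mathcal A$. Its effect on $\nu(f)$ over $L/\kappa$ free days has norm $o(\ell)$, because $N\kappa=\eta/J$.

Given the history and earlier tapes, the main term changes $\nu(f)$ by $\kappa\,\nu(Pf-f)$ in expectation, with variance $O(\kappa/N)$. The accumulated martingale has variance $O(L/N)$ and is negligible. Hence, uniformly for $t\le L$,
$$\Big\|\nu_t(f)-\nu_0(f)-\int_0^t\nu_s(Pf-f)\,ds\Big\|=o(\ell). \tag{9}$$
By (5) and uniform approximation, (9) extends to every $f\in\mathcal C$.

Average (9) over starting days, with $f=P^n\varphi$ and $t=1$. This gives $\|\Phi_{n+1}\|\le\|\Phi_n\|+o(\ell)$. Thus $\|\Phi_n\|\le C\ell+o(\ell)$, with $C$ independent of $n$.

Equation (9) is the integral form of $\Phi_n'=\Phi_{n+1}-\Phi_n$, up to an error $o(\ell)$. Let $\pi_j=e^{-L}L^j/j!$. Applying variation of constants $M$ times gives
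$$\Big\|\Phi_n(L)-\sum_{j<M}\pi_j\,\Phi_{n+j}(0)\Big\|\le C\ell\sum_{j\ge M}\pi_j+o(\ell).$$
Subtract the relations for $n$ and $n+1$, and let $M\to\infty$ after the main limit. With $\pi_{-1}=0$,
$$\limsup\frac{\|\Phi_{n+1}-\Phi_n\|}{\ell}\le C\sum_{j\ge0}|\pi_j-\pi_{j-1}|=2C\max_j\pi_j .$$
Letting $L\to\infty$ proves (8). This smoothing device is familiar from zero–two laws for Markov operators.

*Step 4: The lower bound.* Run the chain with kernel $P$ for $n$ steps from $y$. Each step adds a draw of $X(a^C)$ and then subtracts a non-negative amount, leaving the chain negative. The total subtracted is therefore at least $(y+M_n)^+$, where $M_n$ is the maximum of the partial sums of the $n$ draws. Taking expectations,
$$\frac1n\sum_{j<n}P^j\varphi(y)\ \ge\ g_n(y):=\frac1nE[(y+M_n)^+].$$
By (8),
$$\|(\nu(g_n)-\nu(\varphi))^+\|=o(\ell). \tag{10}$$

The function $g_n$ is non-decreasing, so we can bound $\nu(g_n)$ by comparing scores. On a given free day, give each AMM an auxiliary score $\tilde w_i=-B/\lambda$. At each of its serving trials at $a$, apply Lindley's recursion
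$$\tilde w_i\leftarrow\min(\tilde w_i+X(a),\,-B).$$
Shrinking raises negative scores, and spells end at $-B$ or above. Hence $w_i\ge\tilde w_i$ is preserved unless the AMM serves in an experiment at $a$ while $a$ is not free.

After $L/\kappa$ free days, such AMMs form a negligible fraction of the population, in the norm $\|\cdot\|$. So do the AMMs whose score is then non-negative, because a serving trial by any of them would disturb the day.

Serving trials are independent across free days and are assigned to AMMs uniformly. As $N\to\infty$, the average of $g_n(\tilde w_i)$ therefore converges to its expectation after a Poisson$(\rho_aL)$ number of updates. After $j$ updates, $\tilde w_i$ has the law of
$$\min\Big(-B/\lambda+S_j,\ -B+\min_{0\le l<j}S_l\Big).$$
For fixed $\lambda$ and $\eta$, this converges to the law of $-B+\inf_lS_l$ as $j\to\infty$, uniformly on $\mathcal A$. By (3), $\Pr(\inf_lS_l\ge-t)\ge1-e^{-\theta t}$.

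Letting $L\to\infty$ shows that, up to a negligible error, $\nu(g_n)$ is at least
$$\int_0^\infty\theta e^{-\theta t}g_n(-B-t)\,dt=(1+o(1))\,m(a)\,\frac{E[((M_n-B)^+)^2]}{n\sigma^2}.$$
By Donsker's theorem, $M_n/(\sigma\sqrt n)$ converges in law to the absolute value of a standard normal variable. By Fatou's lemma, the last fraction has lower limit at least one. With (10), this gives $\|(m-\nu(\varphi))^+\|=o(\ell)$. Together with (7), this proves (6). Q.E.D.

### 5.5 Survival after Entry

Success was defined by a walk that ignores forgetting. We now show that actual spells last as the intuition suggests.

The *horizon* of a spell is $t_0$ days if $x/\ell\in[\delta,1-\delta]$, and $T/r$ days if $x/\ell\in[1+\delta,z]$. An *interruption* is a day of the spell on which nobody experiments and it does not serve.

**Lemma 6.** *Fix $T,I\ge1$, and consider a spell born in one of these two ranges. The probability that it is a success and yet ends within its horizon, while regular and after at most $I/\ell^2$ interruptions, is $o(\ell)$, uniformly in the history at birth.*

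*Proof.* Constants here may depend on $\delta$. Fix $K\ge1$ and $K'\ge4I$, and put $t_1=\lceil K'/\ell^2\rceil$. Let $w_t$ be the score $t$ days after birth. Let $s_t\ge w_t$ be $w_0$ plus the profits earned so far. Let $\zeta$ be the earlier of $t_1$ and the end of the spell.

The process $u(s_t)$ is a martingale, and $s_\zeta\ge-B$. Hence
$$E[u(w_t);\ \text{the spell is alive at }t]\le C\theta. \tag{11}$$
Adding a profit leaves $u(w)$ unchanged in expectation. By concavity, shrinking lowers it by at most $\lambda u(w)$. Therefore
$$E[u(s_\zeta)-u(w_\zeta)]\le C\lambda t_1\theta=o(\ell). \tag{12}$$
We distinguish three cases.

*The spell ends by $t_1$.* By (3) and (12), the probability that this happens to a success is at most
$$o(\ell)+C\theta\,\Pr(w_\zeta<0\le s_\zeta).$$
For fixed $b>0$, (12) gives $\Pr(w_\zeta<0,\ s_\zeta\ge b)=o(1)$. A spell can end only in a trade, so
$$\Pr(w_\zeta<0\le s_\zeta<b)\le\Pr(\tau>L)+L\,\omega(b).$$
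By (1), as in (S), this is small for large $L$ and then small $b$. This case contributes $o(\ell)$.

*The spell is alive at $t_1$, with $w_{t_1}<K/\ell$.* By (12), the probability that also $s_{t_1}\ge2K/\ell$ is $o(\ell)$. By Chebyshev's inequality, experiments occur on more than $t_1/4$ of the days with probability $O(\ell^2)$. Otherwise the spell has served at least $t_1/2$ times, so $S_n<2K/\ell$ for some $n\ge t_1/2$.

The supermartingale $e^{-\theta S_n/2}$ has mean at most $e^{-c\ell^2n}$, so this last event has probability at most $e^{CK-cK'}$. It is decreasing in the profits on the tape, whereas success is increasing. Such events are negatively correlated under a product measure (Harris, 1960). This case contributes at most $C\ell e^{CK-cK'}+o(\ell)$.

*The spell is alive at $t_1$, with $w_{t_1}\ge K/\ell$.* By (11), this has probability at most $C\ell$. We bound the chance of ending afterwards. Choose $\gamma>0$ with $(1-\gamma)^3(1+\delta)>1$, write $m=m(a)$, and put
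$$v=\big((1-\gamma)m/\lambda-w\big)^+,\qquad\chi(w)=(1-\gamma)\lambda v^2/\sigma^2,\qquad f=e^\chi .$$
The function $\chi$ is convex, and its derivative is $C\lambda$-Lipschitz. For $w\ge0$, the slope $\vartheta=-\chi'(w)=2(1-\gamma)\lambda v/\sigma^2$ is $O(\ell)$.

Let $A_1=E[f((1-\lambda)w+X(a))]$ and $A_0=f((1-\lambda)w)$. Scores move by at most $2B$ per day. For $\rho\in[1-\gamma,1]$, a Taylor expansion gives
$$\rho A_1+(1-\rho)A_0\le f(w)\exp\Big\{C\lambda+\vartheta(\lambda w-\rho m)+(1+o(1))\frac{\vartheta^2\sigma^2}2\Big\}.$$
Here $\vartheta(\lambda w-\rho m)\le-\vartheta\lambda v$ and $\vartheta^2\sigma^2/2=(1-\gamma)\vartheta\lambda v$. The exponent is therefore at most $\lambda(C-\gamma\chi(w))$, which is positive only where $f$ is bounded by a constant. It follows that
$$\rho A_1+(1-\rho)A_0\le f(w)+C\lambda. \tag{13}$$
Moreover, Jensen's inequality gives $A_1\ge f((1-\lambda)w+m)\ge e^{-C_1\ell^2}A_0$ for a constant $C_1$.

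Let $n_t$ count the interruptions after $t_1$. Consider $f(w_t)e^{-C_1\ell^2n_t}$, set to zero if the spell turns stray. On a day without experiments, which has probability at least $1-\eta$, an interruption leaves this process no higher in expectation than serving does. By (13), its expected daily increment is thus at most $C\lambda$.

When the spell ends, $f\ge f(0)$. Also $f(K/\ell)\le e^{-cK}f(0)$. By optional stopping, the probability of ending within $t$ further days, while regular and after at most $I/\ell^2$ interruptions, is at most
$$e^{C_1I}\big(e^{-cK}+C\lambda t/f(0)\big).$$
Now $\log f(0)\sim(1-\gamma)^3(x/\ell)^2\Lambda$. For the two horizons, $\lambda t$ is $O(\Lambda)$ and $O(e^\Lambda)$, respectively. In both cases $\lambda t/f(0)\to0$.

The three cases total at most $C\ell\,(e^{CK-cK'}+e^{C_1I-cK})+o(\ell)$. Let $K'\to\infty$ and then $K\to\infty$. Q.E.D.

### 5.6 The Price Cycle

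*Proof of Proposition 1.* Fix $I\ge1$ and $T>2\max(1,s_1,\dots,s_k)$.

*Step 1: The latest success determines the ask.* The *stretch* of a success consists of the days after its birth, up to and including the birth of the next success, truncated at $T/r$ days. On its stretch, a durable success *predicts* that the ask equals its own. A fragile success predicts that the ask exceeds $\bar a$.

Call a stretch *good* if all of the following hold:

- Its success is not borderline.
- It contains no disturbed day.
- Failures serve on at most $I/\ell^2$ of its days.
- The event in Lemma 6 does not occur for its success.

Stretches are disjoint. By Lemmas 2, 3(iii), 4(i)–(ii) and 6, those that are not good have rate at most $(C\delta+C_\delta/I+o(1))\,r$.

Consider a good stretch. While its success lasts, (R) shows that every interruption is a day on which a failure serves. The success therefore does not end on any day that lies within both its horizon and its stretch.

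If the success is durable, its prediction holds except when someone experiments or a failure serves.

If it is fragile, no older regular spell serves during the first $t_0$ days of the stretch. Any later serving day of such a spell in the stretch is at, or within $T/r$ days after, a restart. So on a day with $a^d\le\bar a$, either someone experiments, or a failure serves, or the day is counted in Lemma 4(iii) or 4(iv).

These exceptions have rate $o(1)$. Since $a^d\ne\hat a^d$ at rate at most $\eta$, the days on which $a^d$ or $\hat a^d$ contradicts a prediction have rate at most
$$e_1=T(C\delta+C_\delta/I)+o(1).$$

*Step 2: Coupling.* Include the tapes of earlier spells in the history. On each day draw at most one *candidate* ask, independently of the history. It equals $a$ with probability $p^*(a)$, for $a$ in the fragile and durable ranges.

By Lemmas 4(i) and 5, a day-by-day maximal coupling achieves the following, except on days of rate $(C\delta+o(1))\,r$. A success is born at $a$ if and only if $a$ is the candidate and $a$ is free.

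Choose $d^*$ uniformly in $\{1,\dots,D\}$, and consider the window of $T/r$ days centered on it. We exclude four events:

1. The coupling fails in the window. This has probability at most $T(C\delta+o(1))$.
2. A candidate arrives on a day of the window when $\hat a^d$ contradicts the prediction or is at most $a^C+(1-\delta)\ell$. These conditions are known at the start of the day, and candidates arrive with probability at most $Cr$. By Lemma 4(iii), the probability is at most $CT(e_1+o(1))$.
3. The market ask contradicts the prediction on one of the days $d^*+\lfloor s_j/r\rfloor$. This has probability at most $ke_1$.
4. No fragile candidate arrives in the first half of the window. This has probability at most $e^{-cT}$.

Outside these events, every fragile candidate in the window is a success. After the first of them, every day of the window lies in a stretch. A durable candidate is then a success exactly when it is below the current prediction.

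By induction, on each sampled day the ask is the lowest durable candidate since the last fragile one. If there is none, the ask exceeds $\bar a$.

*Step 3: The limit.* Rescale the candidates to points $(r(d-d^*),\,x/\ell)$. The grid has asymptotically $J/\Delta$ asks per unit of price. The daily probability of a candidate with $x/\ell\in dy$ is therefore asymptotic to
$$\frac{J\ell\,dy}{\Delta}\cdot\frac\eta J\cdot\frac{2\beta^2\ell^2y^2}{\sigma^2}=3r\,y^2\,dy .$$
The candidates converge to the Poisson process of Section 4.1, restricted to $y\in[\delta,1-\delta]\cup[1+\delta,z]$. The unrestricted process has a point in the window in the omitted bands below $z$ with probability at most $C\delta T$.

Let $I\to\infty$, then $\delta\to0$, then $T\to\infty$. All error terms vanish, so the finite-dimensional laws of $\min(Z^d,z)$ converge to those of $\min(Z(t),z)$. Since $z$ is arbitrary and $Z(t)$ is almost surely finite, the first claim follows.

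Finally, $Z(0)>z$ exactly when the latest point with $y\le z$ has $y<1$. This has probability $z^{-3}$. The limit law is continuous, so the second claim follows. Q.E.D.

## 6 Discussion and Conclusions

With many dealers, slow learning and experimentation that is rare but not exponentially rare, basic Q-learning produces a small markup that cycles forever. Its limiting median is $2^{1/3}\ell$. In the limit process, each price cut removes on average one quarter of the markup, and a new cycle begins every $1/r$ days on average. These price rises after deep cuts need no agreement and no punishment strategy, since the algorithms condition on nothing.

The formulas separate the roles of the two design parameters. Experimentation raises the frequency of cycles almost proportionally, but lowers the markup only through a logarithm. The markup is governed mainly by the square root of the learning rate.

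The market affects the markup only through $\sigma/\beta$. Take the inelastic specification of Guarino et al. (2026), with equally likely values $v_L$ and $v_H$, a share $\mu$ of informed traders, and noise traders who buy with probability one half. As the added noise vanishes,
$$\sigma/\beta\to(v_H-v_L)\sqrt{(1-\mu^2)/2},$$
which is about $2.70$ for their parameters. The markup thus rises with volatility and falls with informed trading, although informed trading raises the competitive spread.

Plerou et al. (2005) report a tail exponent close to three for bid-ask spreads of U.S. stocks. Our result concerns the markup rather than the spread, and we do not claim that it explains their finding.

The analysis has limits. Proposition 1 takes its limits in the stated order and gives no rate of convergence, so it does not describe the two-dealer simulations in the literature. It establishes convergence in distribution, not convergence of the mean markup. It also excludes atoms in the asset value. The long-run law for a fixed number of dealers remains open, as does the exact law when $\lambda\log(1/\eta)$ has a positive finite limit.
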